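\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Xbb}{\mathbb{X}}
\newcommand{\Sbb}{\mathbb{S}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\tM}{\widetilde{\mathcal M}}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\Bcal}{\mathcal B}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\qf}{\mathfrak q}
\newcommand{\xb}{\overline x}
\newcommand{\yb}{\overline y}
\newcommand{\zb}{\overline z}
\newcommand{\Xb}{\overline X}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
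\DeclareMathOperator{\appl}{appl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\corr}{cor}
\DeclareMathOperator{\Diag}{Diag}

\title{A Stratified Gauss--Newton Method for Nonlinear Semidefinite Programming without Constraint Qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bao, Ding, Feng and Li proved that their stratified Gauss--Newton method for nonlinear semidefinite programming converges superlinearly and identifies the active stratum. They assume the second order sufficient condition, the strict Robinson constraint qualification, and a correction threshold below the spectral gap of the unknown limit. We obtain these conclusions for a modified method with no constraint qualification and no threshold to choose. Every accumulation point of the method is directionally stationary for the least-squares merit function. Suppose that one of them is a KKT pair at which the second order forms, taken over all sign-unconstrained multipliers, have no common null vector on the lineality space of the critical cone. Then the whole primal-dual sequence converges Q-superlinearly and eventually lies in the active stratum. The rate is Q-quadratic for $LC^2$ data. The hypothesis follows from the weak second order condition alone. Under the Robinson constraint qualification it also follows from quadratic growth, even when the limiting multiplier is critical. The proof rests on the fact that, along a stratum, the KKT system is analytic in the multiplier, although the data are only $C^2$.

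\medskip
\noindent\textbf{Key words:} nonlinear semidefinite programming; stratification; deflation; critical multipliers; identification; Gauss--Newton
\end{abstract}

\section{Introduction}

Let $\Xbb$ be a Euclidean space, and let $f:\Xbb\to\Rbb$ and $g:\Xbb\to\Sbb^n$ be of class $C^2$. We study the nonlinear semidefinite program (NLSDP)
\begin{equation}\label{prog}
\min_{x\in\Xbb}\ f(x)\quad\text{s.t.}\quad g(x)\in\Sbb^n_+ .
\end{equation}
For $z=(x,y)\in\Xbb\times\Sbb^n$ put $L(z)=f(x)+\la y,g(x)\ra$ and $G(z)=g(x)+y$, and let $\Pi_\pm$ be the metric projections onto $\pm\Sbb^n_+$. The Karush--Kuhn--Tucker (KKT) pairs of \eqref{prog} are the zeros of the nonsmooth mapping
\begin{equation}\label{eq:F}
F(z)=\begin{bmatrix}F_1(z)\\F_2(z)\end{bmatrix}
:=\begin{bmatrix}\nabla_xL(z)\\ \Pi_+(G(z))-g(x)\end{bmatrix}.
\end{equation}
The associated merit function is $\varphi=\frac12\|F\|^2$.

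The classical theory of semismooth Newton methods for \eqref{eq:F} uses the strong second order sufficient condition and constraint nondegeneracy \cite{QS,Sun}. Feng, Ding and Li \cite{FDL} added a correction that sets the small eigenvalues of $G(z)$ to zero. This allowed them to relax either the first assumption to the weak second order condition (W-SOC), or the second to the weak strict Robinson constraint qualification (W-SRCQ).

Bao, Ding, Feng and Li \cite{BDFL} partitioned the primal-dual space by the inertia of $G(z)$. They showed that $F$ is smooth on each stratum and built a globally convergent stratified Gauss--Newton (SGN) method on this fact. Their main convergence result \cite[Theorems 10, 11 and Corollary 7]{BDFL} concerns an accumulation point $\zb$ such that the correction threshold is smaller than the modulus of every nonzero eigenvalue of $G(\zb)$. Such a point is directionally stationary for $\varphi$. If the second order sufficient condition (SOSC) and the strict Robinson constraint qualification (SRCQ) hold there, then $\zb$ is a KKT pair, the iterates identify its stratum, and they converge superlinearly. The rate is quadratic for $LC^2$ data, that is, when the second derivatives are locally Lipschitz. The authors leave the removal of the threshold open. They also report an instance satisfying the W-SOC and the W-SRCQ on which SGN converges only linearly \cite[Section 5.2]{BDFL}.

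Other fast methods for \eqref{prog} likewise assume a constraint qualification or an error bound. Yamakawa's stabilized method \cite{Yam} uses the SOSC and the SRCQ. Lin, Luo and Zhou \cite{LLZ} extend \cite{FDL} to sparse problems, keeping nondegeneracy and the threshold. The methods of \cite{CD,HTPW} need an error bound for the residual. Zheng and Ding \cite{ZD} derive a KKT error bound from quadratic growth under a joint error bound on the constraints, and show that it can fail without the latter. In nonlinear programming, superlinear convergence without constraint qualifications is well established \cite{IS,Wri}. There the multiplier set is a polyhedron, while for \eqref{prog} it can be an arbitrarily degenerate spectrahedron.

This paper strengthens the convergence result of \cite{BDFL} in three respects (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). First, the SRCQ is deleted and no other constraint qualification takes its place. Second, the SOSC is relaxed to a \emph{joint weak second order condition} (JW-SOC, Definition~\ref{def:JW}). This condition depends only on the primal point and is strictly weaker than the W-SOC. It allows nonisolated primal solutions, critical multipliers, and the failure of every H\"older error bound for $F$. Third, no threshold is supplied, and every accumulation point is directionally stationary. The conclusions also hold if the JW-SOC is replaced by an error bound along the active stratum, whose solutions need not be isolated. The method uses derivatives of $f$ and $g$ up to order two and matrix decompositions. It solves no conic subproblems.

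The main observation is that the singularity of the KKT system splits into two parts. Under the JW-SOC, the primal part is removed by one rank condition, which involves only first derivatives of the data. The dual part may be of high order. However, the system is analytic in $y$ and in the values of $(\nabla f,g,g')$, so it can be deflated in $y$ as often as necessary without differentiating the data again.

Several ingredients are borrowed. The stratification and the normal descent directions come from \cite{BDFL}, and the correction from \cite{FDL}. Passing to a lower stratum to secure stationarity follows \cite{BDFL,OGA}. Deflation is a standard tool for polynomial and analytic systems \cite{LVZ,GY}, and Lemma~\ref{lem:term} is an analytic version of the termination theorem of Hauenstein and Wampler \cite{HW}. The rank deficiency of the constraint Jacobian was used to regularize equality constrained problems in \cite{IS,IU}. The linear algebra step is Zeng's rank-truncated Newton step \cite{Zeng}, and discarding an unsuccessful series of steps is the watchdog idea \cite{CPLP}.

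The generality has a cost. Deflation adds no unknowns, but the number of equations grows exponentially with its depth. We prove that the depth is finite. We bound it only in special cases, for example by two when strict complementarity fails by at most one eigenvalue. Our results concern convergence rates, and we report no numerical experiments.

Section~\ref{sec:pre} fixes the notation and the regularity conditions. Section~\ref{sec:defl} constructs the deflated systems and proves an error bound for them. Section~\ref{sec:alg} gives the algorithm and the main theorem, and Section~\ref{sec:ex} gives two examples. The convergence proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

Spaces of matrices and linear operators carry the Frobenius inner product. We write $J^*$ for the adjoint, $J^\dagger$ for the Moore--Penrose inverse, and $\nabla g(x)=g'(x)^*$. The smallest nonzero singular value of $J$ is $\sigma(J)$, with $\sigma(0)=\infty$. The tangent space of a manifold $\Vcal$ at $y$ is $\Tcal_y\Vcal$. The \emph{stratum} of a point $\zb$ is the set $\tM$ of all $z$ for which $G(z)$ has the same inertia as $G(\zb)$. A point $z$ is \emph{D-stationary} if $\varphi'(z;v)\ge0$ for every direction $v$.

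\subsection{Spectral truncations}

Let $A=P\Diag(\lambda)P^\top\in\Sbb^n$ with $P$ orthogonal. Let $\alpha,\beta,\gamma$ index the positive, zero and negative eigenvalues, and write $\widetilde H=P^\top HP$. Define the self-adjoint operators
\[
\xi_A(H)=P\begin{bmatrix}\widetilde H_{\alpha\alpha}&\widetilde H_{\alpha\beta}&\Xi\circ\widetilde H_{\alpha\gamma}\\
\widetilde H_{\beta\alpha}&0&0\\ \Xi^\top\circ\widetilde H_{\gamma\alpha}&0&0\end{bmatrix}P^\top,
\qquad \pi_A(H)=P_\beta\widetilde H_{\beta\beta}P_\beta^\top,
\]
where $\Xi_{ij}=\lambda_i/(\lambda_i-\lambda_j)$ for $i\in\alpha$, $j\in\gamma$, and $\circ$ is the entrywise product. By \cite[Theorem 4.7]{SS},
\begin{equation}\label{eq:dirPi}
\Pi_+'(A;H)=\xi_A(H)+\Pi_+(\pi_A(H)).
\end{equation}

For a linear operator $J$ between Euclidean spaces and $\delta>0$, let $Q_\delta(J)$ be the spectral projector of $J^*J$ for the interval $[0,\delta^2]$. Put
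\[
\tau_\delta(J)=JQ_\delta(J),\qquad \Pi_\delta(A)=\Pi_+\bigl(A-\tau_\delta(A)\bigr).
\]
Thus $\tau_\delta(J)$ is the part of the singular value decomposition with singular values at most $\delta$, and $\Pi_\delta(A)$ is the part of $A$ with eigenvalues above $\delta$.

\begin{lemma}\label{lem:spec}
The mappings $Q_\delta$, $\tau_\delta$ and $\Pi_\delta$ are real analytic wherever $\delta$ is not a singular value of the argument. If $\delta<\sigma(J)$, then their germs at $J$ do not depend on $\delta$, and
\begin{equation}\label{eq:dtau}
\tau_\delta(J)=0,\qquad Q_\delta'(J)K=-J^\dagger KQ-(J^\dagger KQ)^*,\qquad \tau_\delta'(J)K=Q_*KQ,
\end{equation}
where $Q$ and $Q_*$ are the orthogonal projectors onto $\ker J$ and $\ker J^*$. For $A\in\Sbb^n$ and $\delta<\sigma(A)$ we have $\Pi_\delta'(A)=\xi_A$ and $\tau_\delta'(A)=\pi_A$ on $\Sbb^n$.
\end{lemma}

\begin{proof}
Locally, each spectral projector involved is the integral of a resolvent over a fixed contour. This gives analyticity and the independence of $\delta$. Put $S=J^*J$ and $\dot S=K^*J+J^*K$. Differentiating the integral gives $Q_\delta'(J)K=-S^\dagger\dot SQ-Q\dot SS^\dagger$, and $S^\dagger\dot SQ=J^\dagger KQ$. Hence $\tau_\delta'(J)K=(I-JJ^\dagger)KQ$. The formula for $\Pi_\delta'$ is the divided difference formula \cite[Theorem V.3.3]{Bha}.
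\end{proof}

The \emph{correction} of \cite{FDL,BDFL} is
\[
\corr_\delta(z)=\bigl(x,\ y-\tau_\delta(G(z))\bigr).
\]
Every nonzero eigenvalue of $G(\corr_\delta(z))$ has modulus greater than $\delta$. If $\delta<\sigma(G(\zb))$, then $\corr_\delta$ fixes $\zb$ and maps a neighborhood of $\zb$ continuously into the stratum of $\zb$.

\subsection{Regularity conditions}\label{sec:reg}

Let $\zb=(\xb,\yb)$ be a KKT pair with stratum $\tM$, and let $P,\lambda,\alpha,\beta,\gamma$ refer to $G(\zb)$. Put $\Xb=g(\xb)$, and let $\Theta$ be the orthogonal projector onto $\ker\Xb$. For $v,w\in\Xbb$ we write $V=g'(\xb)v$ and $W=g'(\xb)w$. For any $y\in\Sbb^n$ define the symmetric bilinear form
\begin{equation}\label{eq:q}
\qf_y(v,w)=\la v,\nabla^2_{xx}L(\xb,y)w\ra-2\la y,V\Xb^\dagger W\ra .
\end{equation}
Let $\mathcal K=\{H\in\Sbb^n\mid \widetilde H_{\beta\beta}\succeq0,\ \widetilde H_{\beta\gamma}=0,\ \widetilde H_{\gamma\gamma}=0\}$. The critical cone and its lineality space are
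\[
\mathcal C(\xb)=\{v\mid V\in\mathcal K\},\qquad \appl(\xb)=\{v\mid\Theta V\Theta=0\}.
\]

We use the terminology of \cite[Section 2.2]{BDFL}. The SOSC requires $\qf_{\yb}(v,v)>0$ on $\mathcal C(\xb)\setminus\{0\}$, and the W-SOC requires $\qf_{\yb}(v,v)\ne0$ on $\appl(\xb)\setminus\{0\}$. The SRCQ is the equality $g'(\xb)\Xbb+\mathcal K=\Sbb^n$. Replacing $\mathcal K$ by its span gives the W-SRCQ. Replacing it by $\{H\mid\Theta H\Theta\succeq0\}$ gives the Robinson constraint qualification (RCQ).

The multiplier set $M(\xb)$ consists of the negative semidefinite elements of the affine space
\[
\widehat M(\xb)=\{y\in\Sbb^n\mid\nabla_xL(\xb,y)=0,\ \Xb y=0\}=\yb+\Ncal,
\]
where $\Ncal=\{\eta\in\Sbb^n\mid\nabla g(\xb)\eta=0,\ \Xb\eta=0\}$.

\begin{definition}\label{def:JW}
The \emph{joint weak second order condition (JW-SOC)} holds at $\zb$ if $v=0$ is the only vector in $\appl(\xb)$ such that
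\begin{equation}\label{eq:null}
\qf_y(v,w)=0\qquad\forall\,w\in\appl(\xb),\ y\in\widehat M(\xb).
\end{equation}
\end{definition}

This condition does not involve $\yb$. It holds whenever each nonzero $v\in\appl(\xb)$ has a multiplier $y$, which may depend on $v$, with $\qf_y(v,v)\neq0$. Recall that \emph{quadratic growth} at $\xb$ means $f(x)\ge f(\xb)+c\|x-\xb\|^2$ for some $c>0$ and all feasible $x$ near $\xb$. Under the RCQ it is equivalent to $\sup_{y\in M(\xb)}\qf_y(v,v)>0$ for all nonzero $v\in\mathcal C(\xb)$ \cite[Section 5.3.5]{BS}. Therefore
\begin{equation}\label{eq:impl}
\text{SOSC}\ \Longrightarrow\ \text{W-SOC}\ \Longrightarrow\ \text{JW-SOC}\ \Longleftarrow\ \text{RCQ and quadratic growth}.
\end{equation}

\begin{definition}
The \emph{stratum error bound} holds at $\zb$ if there is $\kappa>0$ such that
\[
\dist\bigl(z,F^{-1}(0)\cap\tM\bigr)\le\kappa\|F(z)\|\qquad\text{for all $z\in\tM$ near $\zb$.}
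\]
\end{definition}

By \cite[Corollary 1]{BDFL}, the W-SOC and the W-SRCQ together imply this bound with $\|z-\zb\|$ on the left. The form above also allows a continuum of solutions in $\tM$.

\section{Deflation of the KKT system along a stratum}\label{sec:defl}

We regard the first order data as independent variables. Let $a=(c,X,\mathcal A)$, where $c\in\Xbb$, $X\in\Sbb^n$, and $\mathcal A:\Xbb\to\Sbb^n$ is linear. Problem \eqref{prog} will enter only through the $C^1$ mapping
\[
\Phi(x)=\bigl(\nabla f(x),\,g(x),\,g'(x)\bigr).
\]
Given $\delta>0$, define $\Bcal(a):\Xbb\to\Sbb^n$ by $\Bcal(a)w=Q_\delta(X)(\mathcal Aw)Q_\delta(X)$, and set
\begin{equation}\label{eq:e}
\begin{aligned}
e_0(a,y)&=\bigl(c+\mathcal A^*y,\ \ \Pi_\delta(X+y)-X,\ \ \tau_\delta(X+y)\bigr),\\
e_1(a,y)&=\bigl(e_0(a,y),\ \ \tau_\delta(\Bcal(a))\bigr),\\
e_{d+1}(a,y)&=\bigl(e_d(a,y),\ \ \tau_\delta(\partial_ye_d(a,y))\bigr),\qquad d\ge1 .
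\end{aligned}
\end{equation}
The domain of $e_d$ is the open set on which none of the operators truncated in its construction has $\delta$ as a singular value. By Lemma~\ref{lem:spec}, $e_d$ is analytic there. The \emph{deflated system of depth $d$} is
\[
E_d(z)=e_d(\Phi(x),y).
\]
It is of class $C^1$ for every $d$, and its derivative uses only derivatives of $f$ and $g$ up to order two.

Throughout this section $\zb$ is a KKT pair, and the notation is that of Section~\ref{sec:reg}. Lemma~\ref{lem:spec} and induction show that for each $d$ and all sufficiently small $\delta$, the mapping $E_d$ is defined near $\zb$, vanishes at $\zb$, and has a germ at $\zb$ that is independent of $\delta$. All local statements below refer to these germs. Note that
\begin{equation}\label{eq:E0F}
E_0(z)=(F(z),0)\quad\text{for $z\in\tM$ near $\zb$},\qquad \|\corr_\delta(z)-z\|\le\|E_0(z)\|\le\|E_d(z)\| .
\end{equation}

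\begin{definition}
The KKT pair $\zb$ is \emph{$d$-regular} if there is $\kappa>0$ such that $\dist(z,E_d^{-1}(0))\le\kappa\|E_d(z)\|$ for all $z\in\Xbb\times\Sbb^n$ near $\zb$.
\end{definition}

\begin{theorem}\label{thm:EB}
Let $\zb$ be a KKT pair of \eqref{prog}.
\begin{itemize}
\item[(a)] If the stratum error bound holds at $\zb$, then $\zb$ is $0$-regular.
\item[(b)] If the JW-SOC holds at $\zb$, then $\zb$ is $d$-regular for some finite $d$.
\end{itemize}
\end{theorem}

For (b) we treat the primal and the dual directions separately. We write
\[
h_d(y)=E_d(\xb,y),\qquad K_d=\ker h_d'(\yb),
\]
and define $\rho:\Ncal\to\Sbb^{|\beta|}$ by $\rho(\eta)=\widetilde\eta_{\beta\beta}$.

\subsection{The primal directions}

The next proposition shows that a kernel vector of $E_1'(\zb)$ is annihilated by the second order forms of all multipliers at once.

\begin{proposition}\label{prop:ker}
If $E_1'(\zb)(v,\eta)=0$, then $v\in\appl(\xb)$ and $v$ satisfies \eqref{eq:null}. Moreover, $K_1=\ker\rho$. Under the JW-SOC,
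\begin{equation}\label{eq:dualker}
\ker E_d'(\zb)=\{0\}\times K_d\qquad\text{for every }d\ge1 .
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:spec}, the equation $E_0'(\zb)(v,\eta)=0$ reads
\begin{equation}\label{eq:lin}
\nabla^2_{xx}L(\zb)v+\nabla g(\xb)\eta=0,\qquad \xi_{G(\zb)}(V+\eta)=V,\qquad \pi_{G(\zb)}(V+\eta)=0 .
\end{equation}
In blocks, the second equation says that $\Theta V\Theta=0$, $\widetilde\eta_{\alpha\alpha}=0$, $\widetilde\eta_{\alpha\beta}=0$, and $\lambda_i\widetilde\eta_{ij}=-\lambda_j\widetilde V_{ij}$ for $i\in\alpha$, $j\in\gamma$. For $v=0$, system \eqref{eq:lin} thus says that $\eta\in\ker\rho$. The last block of $e_1$ does not depend on $y$, so $K_1=\ker\rho$.

Now let $E_1'(\zb)(v,\eta)=0$. We have just seen that $v\in\appl(\xb)$. Take $w\in\appl(\xb)$. Since $\Theta W\Theta=0$,
\[
\la W,\eta\ra=2\sum_{i\in\alpha}\sum_{j\in\gamma}\frac{-\lambda_j}{\lambda_i}\widetilde V_{ij}\widetilde W_{ij}=-2\la\yb,V\Xb^\dagger W\ra .
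\]
Pairing the first equation of \eqref{eq:lin} with $w$ therefore gives $\qf_{\yb}(v,w)=0$.

Let $\overline\Bcal=\Bcal(\Phi(\xb))$, so that $\ker\overline\Bcal=\appl(\xb)$. Each $\zeta\in\Ncal$ satisfies $\zeta=\Theta\zeta\Theta$ and $\overline\Bcal^{\,*}\zeta=\nabla g(\xb)\zeta=0$. Let $\dot\Bcal$ be the derivative of $x\mapsto\Bcal(\Phi(x))$ at $\xb$ in the direction $v$. The last block of $E_1'(\zb)(v,\eta)$ is $\tau_\delta'(\overline\Bcal)\dot\Bcal$. It vanishes, so \eqref{eq:dtau} gives $\la\zeta,\dot\Bcal w\ra=0$. Again by \eqref{eq:dtau},
\[
\dot\Bcal w=\dot\Theta W\Theta+\Theta\,g''(\xb)[v,w]\,\Theta+\Theta W\dot\Theta,
\qquad \dot\Theta=-\Xb^\dagger V\Theta-\Theta V\Xb^\dagger .
\]
Using $\zeta=\Theta\zeta\Theta$ and $\Theta\Xb^\dagger=0$, we obtain
\[
0=\la\zeta,g''(\xb)[v,w]\ra-2\la\zeta,V\Xb^\dagger W\ra=\qf_{\yb+\zeta}(v,w)-\qf_{\yb}(v,w).
\]
This proves \eqref{eq:null}. Since $E_1$ is a block of $E_d$, \eqref{eq:dualker} follows.
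\end{proof}

\begin{lemma}\label{lem:clean}
Assume \eqref{eq:dualker} and let $d\ge1$. If $h_d$ vanishes on a $C^1$ submanifold $\Vcal\ni\yb$ with $\Tcal_{\yb}\Vcal=K_d$, then $\zb$ is $d$-regular.
\end{lemma}

\begin{proof}
The mapping $E_d$ vanishes on $\mathcal W=\{\xb\}\times\Vcal$, and $\Tcal_{\zb}\mathcal W=\ker E_d'(\zb)$. For $z$ near $\zb$ let $z^\circ$ be a nearest point of $\mathcal W$. Then $z-z^\circ\perp\Tcal_{z^\circ}\mathcal W$, and $z^\circ\to\zb$ as $z\to\zb$. Hence the projection of $z-z^\circ$ onto $\ker E_d'(\zb)$ is $o(\|z-z^\circ\|)$. Since $E_d$ is $C^1$, we have $E_d(z)=E_d'(\zb)(z-z^\circ)+o(\|z-z^\circ\|)$. So $\|E_d(z)\|\ge c\|z-z^\circ\|$ near $\zb$ for some $c>0$.
\end{proof}

\subsection{The dual directions}

The next lemma holds at every KKT pair. It uses only the analyticity of $h_d$ and the recursion $h_{d+1}=(h_d,\tau_\delta(h_d'))$.

\begin{lemma}\label{lem:term}
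There are $d\ge1$ and an analytic submanifold $\Vcal\ni\yb$ such that $h_d$ vanishes on $\Vcal$ and $\Tcal_{\yb}\Vcal=K_d$.
\end{lemma}

\begin{proof}
We have $K_1\supseteq K_2\supseteq\cdots$, so we may fix $d$ with $K_i=K_d=:K$ for all $i\ge d$. Let $R$ be the orthogonal projector onto the range of $h_d'(\yb)$. As a mapping into this range, $Rh_d$ is a submersion at $\yb$. Thus near $\yb$ the set $\Vcal=\{y\mid Rh_d(y)=0\}$ is an analytic manifold, with $\Tcal_y\Vcal=\ker Rh_d'(y)$ and $\Tcal_{\yb}\Vcal=K$.

We claim that for each $i\ge d$ there is $C_i$ such that
\begin{equation}\label{eq:chain}
\|h_i'(y)t\|\le C_i\|h_{i+1}(y)\|\,\|t\|\qquad\text{for $y\in\Vcal$ near $\yb$ and $t\in\Tcal_y\Vcal$.}
\end{equation}
Take $\delta$ small enough for the germ $h_{i+1}$, and put $Q=Q_\delta(h_i'(y))$, $t_1=Qt$ and $t_2=t-t_1$. Then
\[
\|h_i'(y)t_1\|=\|\tau_\delta(h_i'(y))t\|\le\|h_{i+1}(y)\|\,\|t\| .
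\]
As $y\to\yb$, the projector $Q$ tends to the projector onto $K_i=K$, and $Rh_d'(\yb)$ is injective on $K^\perp$. Since $Qt_2=0$, there is a constant $C$ such that, for $y$ near $\yb$,
\[
\|t_2\|\le C\|Rh_d'(y)t_2\|=C\|Rh_d'(y)t_1\|\le C\|h_i'(y)t_1\| .
\]
The equality uses $t\in\Tcal_y\Vcal$, and the last inequality holds because $h_d$ is a block of $h_i$. These two estimates and the local boundedness of $h_i'$ give \eqref{eq:chain}.

Let $\chi$ be an analytic parametrization of $\Vcal$ with $\chi(0)=\yb$, and put $\psi_i=h_i\circ\chi$. Then $\psi_i(0)=0$ and $\|\psi_i'(s)\|=O(\|\psi_{i+1}(s)\|)$ as $s\to0$, for every $i\ge d$. Each $\psi_i$ is $O(\|s\|)$. If all of them are $O(\|s\|^m)$, then integration along rays shows that all of them are $O(\|s\|^{m+1})$. By induction on $m$, the Taylor series of $\psi_d$ at $0$ is zero. As $\psi_d$ is analytic, it vanishes near $0$. Shrinking $\Vcal$ completes the proof.
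\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:EB}]
Part (b) follows from Proposition~\ref{prop:ker} and Lemmas~\ref{lem:clean} and~\ref{lem:term}. For (a), let $z$ be near $\zb$ and put $\widehat z=\corr_\delta(z)\in\tM$. By \eqref{eq:E0F} and the local Lipschitz continuity of $E_0$, we have $\|\widehat z-z\|\le\|E_0(z)\|$ and $\|F(\widehat z)\|=\|E_0(\widehat z)\|=O(\|E_0(z)\|)$. The stratum error bound gives a point of $F^{-1}(0)\cap\tM$ within $O(\|E_0(z)\|)$ of $\widehat z$. By \eqref{eq:E0F}, this point is a zero of $E_0$.
\end{proof}

\begin{remark}\label{rem:noncrit}
The JW-SOC was used only to obtain \eqref{eq:dualker}. That equality also holds if $\yb$ is \emph{noncritical}, meaning that $F'(\zb;(v,\eta))=0$ implies $v=0$. Indeed, by \eqref{eq:dirPi} every solution of \eqref{eq:lin} satisfies $F'(\zb;(v,\eta))=0$. So noncriticality can replace the JW-SOC in Theorems~\ref{thm:EB} and~\ref{thm:main}.
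\end{remark}

In several common situations the depth is small.

\begin{proposition}\label{prop:depth}
Suppose that the JW-SOC holds at $\zb$.
\begin{itemize}
\item[(a)] If $\rho$ is injective or surjective, then $\zb$ is $1$-regular. This covers the W-SRCQ and strict complementarity ($\beta=\emptyset$).
\item[(b)] If $\rho(\Ncal)$ contains no nonzero semidefinite matrix, then $\zb$ is $2$-regular.
\end{itemize}
If $|\beta|\le1$, then (a) or (b) applies.
\end{proposition}

\begin{proof}
Let $\Lambda=\Diag(\lambda_\gamma)\prec0$. For small $\eta\in\Ncal$ consider the Schur complement
\[
S(\eta)=\widetilde\eta_{\beta\beta}-\widetilde\eta_{\beta\gamma}(\Lambda+\widetilde\eta_{\gamma\gamma})^{-1}\widetilde\eta_{\gamma\beta}.
\]
If $S(\eta)=0$, then $\yb+\eta$ has the inertia of $\yb$. In that case $(\xb,\yb+\eta)$ is a KKT pair in $\tM$, and $h_1(\yb+\eta)=0$.

(a) We have $S'(0)=\rho$ and $K_1=\ker\rho$. Apply Lemma~\ref{lem:clean} with $\Vcal=\{\yb\}$ if $\rho$ is injective, and with $\Vcal=\yb+S^{-1}(0)$ if it is surjective. The orthogonal complement of $g'(\xb)\Xbb+\operatorname{span}\mathcal K$ is $\ker\rho$, so the W-SRCQ is the injectivity of $\rho$.

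(b) Let $\eta\in K_2$. By \eqref{eq:dtau}, $h_1''(\yb)[\eta,\eta]$ lies in the range of $h_1'(\yb)$. So there is $\zeta\in\Sbb^n$ such that $y_t=\yb+t\eta+t^2\zeta$ satisfies $h_1(y_t)=O(t^3)$. Put $A_t=\Xb+y_t$ and $Y_t=A_t-\Pi_\delta(A_t)-\tau_\delta(A_t)$. Then $Y_t$ has rank $|\gamma|$ and $\Pi_\delta(A_t)Y_t=0$. The three blocks of $e_0$ give
\[
\nabla g(\xb)\zeta=0,\qquad \Pi_\delta(A_t)=\Xb+O(t^3),\qquad y_t=Y_t+O(t^3).
\]
Hence $\Xb y_t=O(t^3)$, and so $\zeta\in\Ncal$. The Schur complement of the $\gamma\gamma$ block of $\widetilde Y_t$ vanishes, so $S(t\eta+t^2\zeta)=O(t^3)$. Comparing the terms of order $t^2$ gives $\rho(\zeta)=\widetilde\eta_{\beta\gamma}\Lambda^{-1}\widetilde\eta_{\gamma\beta}\preceq0$. The hypothesis now forces $\widetilde\eta_{\beta\gamma}=0$.

Thus the elements of $K_2$ are supported on the $\gamma\gamma$ block. For $y\in\yb+K_2$ near $\yb$, the point $(\xb,y)$ is a KKT pair with $\ker G(\xb,y)=\ker G(\zb)$. Hence $h_1(y)=0$, and Proposition~\ref{prop:ker} at this pair gives $\ker h_1'(y)=\ker\rho$. So $h_1'(y)$ has the rank of $h_1'(\yb)$, and $h_2(y)=0$. Apply Lemma~\ref{lem:clean} with $\Vcal$ a neighborhood of $\yb$ in $\yb+K_2$.

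Finally, if $|\beta|\le1$, then $\rho$ is surjective or zero.
\end{proof}

\section{A threshold-free stratified Gauss--Newton method}\label{sec:alg}

Theorem~\ref{thm:EB} provides a smooth system with an error bound, but a suitable threshold and depth are unknown. We do not try to infer them from $\|F(z)\|$, which need not bound any power of the distance to the solution set. The method instead generates base points by descent on $\varphi$. From each base point it tries Gauss--Newton steps with one pair $(\delta,d)$, and it continues them for as long as they contract at the rate of Newton's method.

\subsection{The algorithm formulation}

\paragraph{The Gauss--Newton step.}
For $z$ in the domain of $E_d$, let $J=E_d'(z)$ and define
\begin{equation}\label{eq:T}
T_{\delta,d}(z)=\corr_\delta\Bigl(z-\bigl(J-\tau_\delta(J)\bigr)^\dagger E_d(z)\Bigr).
\end{equation}
We measure the linearization error of a step by the computable quantity
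\[
r(z,z')=\|z'-z\|^2+\|\Phi(x')-\Phi(x)-\Phi'(x)(x'-x)\| .
\]
As $z$ and $z'$ tend to a common point $z^*$,
\begin{equation}\label{eq:r}
r(z,z')=o(\|z'-z\|),\quad\text{and}\quad r(z,z')=O(\|z'-z\|^2)\ \text{ if $f,g$ are $LC^2$ near $x^*$.}
\end{equation}

\paragraph{The descent step.}
We use a simplified form of the tangential and normal steps of \cite{BDFL}. At an arbitrary point $z$, write $\xi=\xi_{G(z)}$, $\pi=\pi_{G(z)}$ and $U=g'(x)F_1(z)$, and put
\[
b=\nabla^2_{xx}L(z)F_1-\nabla g(x)(U+F_2),\qquad B=U-\pi U+\xi F_2 .
\]
Note that $\pi B=0$. For $v=(v_x,v_y)$ and $H=g'(x)v_x+v_y$, the chain rule and \eqref{eq:dirPi} give
\begin{equation}\label{eq:dphi}
\varphi'(z;v)=\la b,v_x\ra+\la B,H\ra+\la\pi U,\Pi_-(\pi H)\ra+\la\pi(U+F_2),\Pi_+(\pi H)\ra .
\end{equation}
Let $W_1=\Pi_-(-\pi U)$ and $W_2=\Pi_+(-\pi(U+F_2))$, and define
\[
v^0=(-b,\ g'(x)b-B),\quad \theta_0=\|b\|^2+\|B\|^2;\qquad v^m=(0,W_m),\quad\theta_m=\|W_m\|^2\quad(m=1,2).
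\]
By \eqref{eq:dphi}, $\varphi'(z;v^m)=-\theta_m$ for $m=0,1,2$. If all three numbers $\theta_m$ vanish, then $b=0$, $B=0$ and $\pi U\preceq0\preceq\pi(U+F_2)$, so $z$ is D-stationary. Let $t_m$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with
\begin{equation}\label{eq:armijo}
\varphi(z+tv^m)\le\varphi(z)-\tfrac12t\theta_m .
\end{equation}
It exists because either $\theta_m>0$ or $v^m=0$. Let $\Dcal(z)$ be a point with the least value of $\varphi$ among the three points $z+t_mv^m$.

\paragraph{The choice of threshold and depth.}
Write each integer $\ell\ge1$ as $2^\mu3^\nu m$ with $m$ coprime to $6$, and put $\delta_\ell=2^{-\mu-1}$ and $d_\ell=\nu$. Each pair in $\{\frac12,\frac14,\dots\}\times\{0,1,\dots\}$ then occurs for infinitely many $\ell$, and this is the only property that we use. The \emph{level} $\ell_i$ of the base point $u^i$ is the smallest $\ell\ge1$ such that
\begin{equation}\label{eq:level}
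\|u^i-u^0\|\le2^\ell\qquad\text{and}\qquad\|u^i-u^j\|>4^{-\ell}\ \text{ for all $j<i$ with $\ell_j=\ell$.}
\end{equation}
Thus a level is not tried again close to a point where it has already failed.

\begin{algorithm}[ht]
\caption{Deflated stratified Gauss--Newton method}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $u^0\in\Xbb\times\Sbb^n$.
\For{$i=0,1,\dots$}
\State Compute $\ell=\ell_i$ from \eqref{eq:level}. Set $(\delta,d)\gets(\delta_\ell,d_\ell)$, $\Delta\gets2^{-\ell}$, $z\gets u^i$.
\While{$z^+=T_{\delta,d}(z)$ is defined and $\max\{\|z^+-z\|,\|F(z^+)\|\}\le\Delta$}
\State $\Delta\gets\min\{\Delta/2,\ r(z,z^+)/\delta\}$, and then $z\gets z^+$.
\EndWhile
\State $\widehat u^i\gets\corr_\delta(u^i)$ if $\|\corr_\delta(u^i)-u^i\|\le\|F(u^i)\|$, and $\widehat u^i\gets u^i$ otherwise.
\State $u^{i+1}\gets$ whichever of $\Dcal(u^i)$ and $\Dcal(\widehat u^i)$ has the smaller value of $\varphi$.
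\EndFor
\end{algorithmic}
\end{algorithm}

The \emph{iterates} $z^0,z^1,\dots$ of Algorithm~\ref{alg} are all the successive values of the variable $z$, and the algorithm stops if an iterate is a KKT pair. Each iterate costs one trial step \eqref{eq:T}. If the trial is rejected, it also costs two descent steps and one application of \eqref{eq:level}.

\subsection{The convergence analysis}

We say that $\{z^k\}$ \emph{converges rapidly} to $z^*$ if all of the following hold:
\begin{itemize}
\item $z^k\to z^*$, the point $z^*$ is a KKT pair, and $z^k$ lies in the stratum of $z^*$ for all large $k$;
\item $\|z^{k+1}-z^*\|=o(\|z^k-z^*\|)$;
\item $\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2)$ if $f$ and $g$ are $LC^2$ near $x^*$.
\end{itemize}
The main result is the following theorem. It is proved in Appendices~\ref{app:local} and~\ref{app:global}.

\begin{theorem}\label{thm:main}
Let $f$ and $g$ be $C^2$. Algorithm~\ref{alg} either stops at a KKT pair or generates an infinite sequence $\{z^k\}$ with the following properties.
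\begin{itemize}
\item[(a)] Every accumulation point of $\{z^k\}$ is D-stationary.
\item[(b)] If an accumulation point $\zb$ is a KKT pair at which the JW-SOC or the stratum error bound holds, then the whole sequence converges rapidly to $\zb$.
\item[(c)] Every KKT pair at which the JW-SOC or the stratum error bound holds has a neighborhood such that, if $u^0$ lies in it, $\{z^k\}$ converges rapidly to some KKT pair.
\end{itemize}
In (b) and (c) there is a fixed pair $(\delta,d)$ with $z^{k+1}=T_{\delta,d}(z^k)$ for all large $k$.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $\zb$ be an accumulation point of an infinite sequence generated by Algorithm~\ref{alg}. The sequence converges rapidly to $\zb$ in each of the following cases:
\begin{itemize}
\item[(a)] $\zb$ is a KKT pair satisfying the W-SOC;
\item[(b)] $\zb$ is a KKT pair, and the RCQ and quadratic growth hold at $\xb$;
\item[(c)] the SOSC and the SRCQ hold at $\zb$, in the form given for arbitrary primal-dual pairs in \cite[Definitions 2 and 5]{BDFL}.
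\end{itemize}
\end{corollary}

\begin{proof}
Cases (a) and (b) follow from \eqref{eq:impl} and Theorem~\ref{thm:main}(b). In case (c), $\zb$ is D-stationary by Theorem~\ref{thm:main}(a). By \cite[Theorem 9]{BDFL}, a D-stationary point satisfying these two conditions is a KKT pair. At a KKT pair their SOSC is the one in Section~\ref{sec:reg}, so (a) applies.
\end{proof}

Case (c) is the statement of \cite[Corollary 7]{BDFL}, for Algorithm~\ref{alg} and without the assumption on the threshold.

\begin{remark}
Once constraint qualifications are dropped, the KKT property of $\zb$ has to be assumed. For example, $f(x)=x^2$ and $g\equiv-1$ give a positive definite Lagrangian Hessian everywhere, but there is no KKT pair. On the other hand, the proof of Theorem~\ref{thm:main}(b) does not use the rule that produces $u^{i+1}$. The base points may therefore be supplied by any other method, such as an augmented Lagrangian method.
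\end{remark}

\begin{remark}\label{rem:cost}
Each step of the recursion in the last line of \eqref{eq:e} multiplies the number of equations by $1+n(n+1)/2$. Derivatives of spectral projectors are finite sums of residues and can be evaluated from a singular value decomposition. For fixed $d$, the step \eqref{eq:T} thus needs polynomially many arithmetic operations and decompositions of matrices of polynomial size. If $d_\ell$ is replaced by $\min\{d_\ell,D\}$, the same proof gives Theorem~\ref{thm:main}(a), and gives (b) and (c) for every pair that is $d$-regular with $d\le D$. With $D=0$ there is no deflation, and the stratum error bound is covered. This already includes the W-SOC together with the W-SRCQ. With $D=2$ all the cases of Proposition~\ref{prop:depth} are covered.
\end{remark}

\section{Examples}\label{sec:ex}

\begin{example}
The instance on which linear convergence of SGN is reported in \cite[Example 1 and Section 5.2]{BDFL} is
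\[
\min_{x\in\Rbb^5}\ x_1\quad\text{s.t.}\quad
\begin{bmatrix}1&0&0&x_4+x_5\\0&x_4-x_5&0&x_3\\0&0&0&x_2\\x_4+x_5&x_3&x_2&x_1\end{bmatrix}\succeq0,
\]
with $\xb=0$ and $\yb=\Diag(0,0,0,-1)$. The points $(0,0,0,t,-t)$, $t\ge0$, are all optimal, so the SOSC fails. The space $\appl(\xb)$ is spanned by $v=(0,0,0,1,1)$, and $\qf_{\yb}(v,v)=8$. The elements of $\Ncal$ have only the free entries $\eta_{23}$ and $\eta_{33}$, so $\rho$ is injective. Hence the W-SOC and the W-SRCQ hold. From every point near $\zb$, on its stratum or not, Algorithm~\ref{alg} stops at a KKT pair or converges Q-quadratically to one. By Remark~\ref{rem:cost}, this needs no deflation.
\end{example}

\begin{example}
Let $\psi(t)=e^{-1/t^2}$ with $\psi(0)=0$, and consider
\[
\min_{x\in\Rbb^2}\ -x_1^2+\psi(x_2)\quad\text{s.t.}\quad\Diag(-x_1^2,\ x_2)\succeq0 .
\]
The unique minimizer is $\xb=0$, and the KKT pairs are $(0,\Diag(-t,0))$ with $t\ge0$. The corresponding forms are $\qf_y(v,v)=2(t-1)v_1^2$, and $\appl(\xb)=\Rbb\times\{0\}$. So the JW-SOC holds.

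Take $\yb=\Diag(-1,0)$. This multiplier is critical, and the W-SOC, quadratic growth, the RCQ and the W-SRCQ all fail. At $z=((0,s),\yb)$ with $s>0$ we have $\|F(z)\|=\psi'(s)$ and $\dist(z,F^{-1}(0))=s$. Hence $F$ has no H\"older error bound at $\zb$. The stratum error bound fails as well: at $x=0$ and $y=-(1,s)^\top(1,s)$, the residual is $s^2$ and the distance to $F^{-1}(0)$ is at least $|s|$. Theorem~\ref{thm:main} still applies at $\zb$ with the quadratic rate. Since $|\beta|=1$, depth two suffices.
\end{example}

\section{Conclusion}

For \eqref{prog} with $C^2$ data, superlinear primal-dual convergence and identification of the active stratum can be achieved with no constraint qualification and no knowledge of the spectral gap. It is enough that the second order forms have no common null vector on the lineality space of the critical cone. Two questions remain. The first is whether the dual singularity can always be removed by a system of polynomial size. The second is how to bound the number of base points visited before the final series of Gauss--Newton steps.

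\appendix

\section{Local analysis of the Gauss--Newton steps}\label{app:local}

In both appendices we assume that the algorithm does not stop at a KKT pair. A \emph{run} is the sequence of values taken by $z$ during one pass of the outer loop. The radius $\Delta$ is at least halved at every step. Hence a run of level $\ell$ has total length at most $2\cdot2^{-\ell}$.

The first lemma needs no regularity assumption.

\begin{lemma}\label{lem:run}
If some run is infinite, then $\{z^k\}$ converges rapidly to a KKT pair.
\end{lemma}

\begin{proof}
Let $\delta$ be the threshold of this run. The run has finite length, so $z^k\to z^*$ for some $z^*$. The test on $\|F(z^+)\|$ gives $F(z^*)=0$. After the first step, all eigenvalues of $G(z^k)$ lie in $(-\infty,-\delta)\cup\{0\}\cup(\delta,\infty)$. The ordered eigenvalues converge, so $G(z^k)$ eventually has the inertia of $G(z^*)$.

Put $\epsilon_k=\|z^{k+1}-z^k\|$. Within the run, $\epsilon_{k+1}\le r(z^k,z^{k+1})/\delta$. By \eqref{eq:r}, $\epsilon_{k+1}=o(\epsilon_k)$, and $\epsilon_{k+1}=O(\epsilon_k^2)$ for $LC^2$ data. In particular $\epsilon_{k+1}\le\epsilon_k/3$ for large $k$. Summing the later steps gives $\frac12\epsilon_k\le\|z^k-z^*\|\le\frac32\epsilon_k$, and both rates follow.
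\end{proof}

The first estimate in the next proof is a quantitative form of an observation of Behling and Iusem \cite{BI}; see also \cite[Lemma 3.4]{ZD}.

\begin{lemma}\label{lem:step}
Let $\zb$ be $d$-regular. There is $C\ge1$ such that, for every sufficiently small $\delta$ and all $z$ in a neighborhood of $\zb$ that may depend on $\delta$, the point $z^+=T_{\delta,d}(z)$ is defined and
\begin{align}
\max\{\|z^+-z\|,\ \|F(z^+)\|\}&\le C\|E_d(z)\|,\label{eq:s1}\\
\|E_d(z^+)\|&\le\min\bigl\{\tfrac12\|E_d(z)\|,\ C\,r(z,z^+)\bigr\}.\label{eq:s2}
\end{align}
\end{lemma}

\begin{proof}
Write $E=E_d$. For small $\delta$ the germ of $E$ at $\zb$ is independent of $\delta$, and $\delta<\sigma(E'(\zb))$. By Lemma~\ref{lem:spec} and the continuity of $E'$, the germ of $T_{\delta,d}$ at $\zb$ is then also independent of $\delta$. It therefore suffices to find $C$ for one such $\delta$.

For $z$ near $\zb$ put $J=E'(z)$ and $R_z=I-Q_\delta(J^*)$. Then $J-\tau_\delta(J)=R_zJ$, and $R_z$ is the orthogonal projector onto the range of $R_zJ$. Let $s=-(R_zJ)^\dagger E(z)$ and $z'=z+s$. We have
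\begin{equation}\label{eq:s}
\|s\|=O(\|E(z)\|),\qquad R_z\bigl(E(z)+Js\bigr)=0 .
\end{equation}
All asymptotic estimates are for $z\to\zb$. In particular, $z'\to\zb$ and $R_z\to R_{\zb}$.

Let $z^\circ$ be a zero of $E$ nearest to $z'$. Then $z^\circ\to\zb$, and $\|z'-z^\circ\|\le\kappa\|E(z')\|$ by $d$-regularity. Since $(I-R_{\zb})E'(\zb)=0$ and $E'$ is continuous,
\[
\|(I-R_z)E(z')\|=\|(I-R_z)(E(z')-E(z^\circ))\|=o(\|z'-z^\circ\|)=o(\|E(z')\|).
\]
Together with \eqref{eq:s}, this gives
\[
\|E(z')\|\le2\|R_zE(z')\|\le2\|E(z')-E(z)-Js\|.
\]
With $a=\Phi(x)$ and $a'=\Phi(x')$, the vector on the right equals
\[
\bigl[e_d(a',y')-e_d(a,y)-e_d'(a,y)(a'-a,\,y'-y)\bigr]+\partial_ae_d(a,y)\bigl[a'-a-\Phi'(x)(x'-x)\bigr].
\]
The first bracket is $O(\|s\|^2)$, because $e_d$ is analytic and $\Phi$ is locally Lipschitz. Hence
\[
\|E(z')\|=O(r(z,z'))=o(\|s\|).
\]

Now $z^+=\corr_\delta(z')$ lies in $\tM$, and $\|z^+-z'\|\le\|E(z')\|$ by \eqref{eq:E0F}. Thus $\frac12\|s\|\le\|z^+-z\|\le2\|s\|$ and $\|E(z^+)\|=O(\|E(z')\|)=o(\|E(z)\|)$. Since $x^+=x'$, we also have $r(z,z')\le4r(z,z^+)$. This proves \eqref{eq:s2}. Finally, $\|F(z^+)\|\le\|E(z^+)\|$ by \eqref{eq:E0F}, so \eqref{eq:s1} follows from \eqref{eq:s} and \eqref{eq:s2}.
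\end{proof}

\begin{proposition}\label{prop:capture}
Let $\zb$ be $d$-regular. There are arbitrarily large $\ell$ such that every run of level $\ell$ that starts within distance $2\cdot4^{-\ell}$ of $\zb$ is infinite.
\end{proposition}

\begin{proof}
Take $C$ from Lemma~\ref{lem:step}. Fix $\delta\in\{\frac12,\frac14,\dots\}$ so small that the lemma applies and $\delta\le C^{-2}$. Choose a closed ball of radius $\varepsilon$ about $\zb$ on which \eqref{eq:s1} and \eqref{eq:s2} hold and $\|E_d(z)\|\le C'\|z-\zb\|$ for some $C'$. Let $\ell$ be any level with $(\delta_\ell,d_\ell)=(\delta,d)$ that is so large that
\[
2\cdot4^{-\ell}+2\cdot2^{-\ell}\le\varepsilon,\qquad 2CC'4^{-\ell}\le2^{-\ell}.
\]
A run as in the statement stays in the ball, and at its start $C\|E_d(z)\|\le\Delta$. Whenever this inequality holds, the next step is accepted by \eqref{eq:s1}. By \eqref{eq:s2},
\[
C\|E_d(z^+)\|\le\min\{\Delta/2,\ C^2r(z,z^+)\}\le\min\{\Delta/2,\ r(z,z^+)/\delta\}.
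\]
The right side is the updated radius. So the inequality persists, and no step is rejected.
\end{proof}

\section{Proof of the main theorem}\label{app:global}

The level rule guarantees that each accumulation point is approached at every sufficiently high level, to an accuracy much finer than the initial radius $2^{-\ell}$.

\begin{lemma}\label{lem:level}
Suppose that all runs are finite, and let $\zb$ be an accumulation point of $\{z^k\}$. For every sufficiently large $\ell$ there is an index $i$ with $\ell_i=\ell$ and $\|u^i-\zb\|\le2\cdot4^{-\ell}$.
\end{lemma}

\begin{proof}
By \eqref{eq:level}, the base points of level $\ell$ lie in a bounded set and are more than $4^{-\ell}$ apart. So each level is used finitely often, and $\ell_i\to\infty$. The lengths of the runs therefore tend to zero, and $\zb$ is an accumulation point of $\{u^i\}$.

Let $2^\ell\ge\|\zb-u^0\|+1$. Choose $j$ with $\ell_j>\ell$ and $\|u^j-\zb\|\le4^{-\ell}$. Then $\|u^j-u^0\|\le2^\ell$, but level $\ell$ was not assigned to $u^j$. Hence some $i<j$ has $\ell_i=\ell$ and $\|u^i-u^j\|\le4^{-\ell}$.
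\end{proof}

\begin{lemma}\label{lem:desc}
If $\zb$ is not D-stationary, there is $c>0$ such that $\varphi(\Dcal(z))\le\varphi(z)-c$ for all $z$ near $\zb$ in the stratum of $\zb$.
\end{lemma}

\begin{proof}
Fix $\delta<\sigma(G(\zb))$. On the stratum near $\zb$, Lemma~\ref{lem:spec} gives $\xi_{G(z)}=\Pi_\delta'(G(z))$ and $\pi_{G(z)}=\tau_\delta'(G(z))$. So $v^m$ and $\theta_m$ are continuous there. Choose $m$ with $\theta_m(\zb)>0$, and choose $t\in\{1,\frac12,\dots\}$ for which \eqref{eq:armijo} holds strictly at $\zb$. By continuity, \eqref{eq:armijo} holds with the same $t$ at nearby points of the stratum. At these points $t_m\ge t$, so we may take $c=t\theta_m(\zb)/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If some run is infinite, all assertions follow from Lemma~\ref{lem:run}, since a KKT pair is D-stationary. Assume therefore that all runs are finite. We prove (a), and we show that this case cannot occur under the hypotheses of (b) or (c).

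(a) Let $\zb$ be an accumulation point of $\{z^k\}$. By Lemma~\ref{lem:level} it is also an accumulation point of $\{u^i\}$. The values $\varphi(u^i)$ are nonincreasing, so they converge to $\varphi(\zb)$. Suppose that $\zb$ is not D-stationary; then $F(\zb)\ne0$. Fix $\delta\in\{\frac12,\frac14,\dots\}$ with $\delta<\sigma(G(\zb))$. Infinitely many levels have $\delta_\ell=\delta$. So Lemma~\ref{lem:level} gives a subsequence along which $u^i\to\zb$ and the threshold equals $\delta$. Along it, $\corr_\delta(u^i)\to\zb$, and these points eventually lie in the stratum of $\zb$. Since $\|F(u^i)\|\to\|F(\zb)\|>0$, we eventually have $\widehat u^i=\corr_\delta(u^i)$. Lemma~\ref{lem:desc} now gives
\[
\varphi(u^{i+1})\le\varphi(\Dcal(\widehat u^i))\le\varphi(\widehat u^i)-c\longrightarrow\varphi(\zb)-c,
\]
a contradiction.

(b) By Theorem~\ref{thm:EB}, $\zb$ is $d$-regular for some $d$. Take a level $\ell$ from Proposition~\ref{prop:capture} that is large enough for Lemma~\ref{lem:level}. Some run of level $\ell$ then starts within $2\cdot4^{-\ell}$ of $\zb$. This run is infinite, a contradiction.

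(c) Let $\zb$ be the given KKT pair. It is $d$-regular for some $d$ by Theorem~\ref{thm:EB}. Fix a level $\ell$ from Proposition~\ref{prop:capture}; this choice does not depend on $u^0$. The operators $\xi$ and $\pi$ are nonexpansive, so $\|\Dcal(z)-z\|=O(\|F(z)\|)$ near $\zb$. Moreover, $\|\widehat u^i-u^i\|\le\|F(u^i)\|$ and $\|F(z)\|=O(\|z-\zb\|)$. Hence there is a constant $C''$ such that $\|u^{i+1}-\zb\|\le C''\|u^i-\zb\|$ whenever $u^i$ is near $\zb$, whatever the threshold.

If $u^0$ is close enough to $\zb$, then $u^0,\dots,u^{\ell-1}$ all lie within $\frac12\cdot4^{-\ell}$ of $\zb$. Their mutual distances are at most $4^{-\ell}$, so \eqref{eq:level} and induction give $\ell_i=i+1$ for $i<\ell$. The run from $u^{\ell-1}$ has level $\ell$ and is infinite by Proposition~\ref{prop:capture}. This contradiction completes the proof.
\end{proof}

\end{document}
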